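# Cooperative Decision-Making in Correlated Gaussian Bandits: Diverse Priors in Place of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ Bayesian agents that face the same $N$-armed Gaussian bandit for $T$ time steps, share data by running consensus on a connected graph, and always select the arm with the highest posterior mean. The mean rewards have a correlated Gaussian prior of rank $d$, with variances at most the sampling variance. If every agent holds this correct prior, regret can be linear. We prove that the failure disappears when each agent's prior is multiplied by an independent positive stable noise, a distortion that is blind to the arms and their rewards. Suppose the stability index is $1/(64\ln MT)$ and $M$ exceeds a constant times $\min\{N,d^2\}\ln MT$. Then the Bayesian group regret matches the standard bound for centralized Thompson sampling, up to a logarithmic factor and an additive term polynomial in $M$ and the mixing time. We also prove a frequentist bound for smaller indices. Finally, we give a rank-one problem on which any group of at most $T^{1/5}/25$ myopic agents, with pooled data and smooth log-concave priors on the unknown parameter, has regret of order at least $T^{3/5}$.

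## I. Introduction

A group that learns by acting must sometimes try options that do not currently look best. In the multiarmed bandit (MAB) problem this is usually arranged through a confidence bonus or a randomized choice. Members of a natural or economic group may do neither. Each may simply take the option it believes to be best.

For a single agent, Lai and Robbins [2] determined how much exploration is unavoidable. For correlated Gaussian priors, upper credible limits [3], [4] and Thompson sampling [5] use each reward to learn about many arms. Landgren, Srivastava, and Leonard [1] brought upper credible limits to networks by means of running consensus. Later work reduced the dependence of cooperative regret on the graph [6], [7]. All of these algorithms explore deliberately.

The Bayesian algorithm of [1] lets each agent hold its own correlated prior, but its analysis assumes that every prior is uninformative. This leaves open what differences among priors do for a group. We ask whether they can supply all of its exploration.

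Myopic agents with shared data and a common prior generally fail [8], and greedy selection also fails on typical structured problems [9]. Known remedies use infinite populations [10], agents with optimistic indices [8], or diverse contexts [11]. Immorlica et al. [12] obtain near-optimal regret for a constant number of unrelated arms by withholding data from the agents. Hedden and Raghavan [13] compare common and diverse priors in simulations.

Two families of algorithms are close to our setting. Reward-biased methods [14], [15] tilt beliefs toward models that promise high reward. Ensemble and seed sampling [16]–[18] act greedily on several models, each fitted to artificially perturbed rewards. Our agents have no such tilt, use the observed rewards unaltered, and agree on the likelihood. Their priors are drawn once, before the first selection.

We make two contributions.

First, we show that a group whose priors are distorted by stable noise attains the centralized Bayesian regret rate, under the conditions stated in the abstract (Theorem 3). For a group of roughly the square of that size, one law for the distortions, depending only on $M$, suffices (Corollary 1). Theorem 2 is a frequentist counterpart. To our knowledge, these are the first near-optimal regret bounds for correlated arms in which all exploration comes from differences among priors.

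Second, we show that the form of the diversity matters. On a three-armed problem with one unknown parameter, small groups with Gaussian or other smooth log-concave priors on that parameter are polynomially worse, however the priors are chosen (Theorem 4).

The proofs borrow three ideas. The invariance in Lemma 1 is classical for Poisson–Dirichlet weights [19] and underlies Gumbel-process sampling [20]. Lemma 3 is related to the dilation inequality of Landau and Shepp [21]. Charging regret to a fixed fraction of optimists follows [22], [18]. The main difficulty is that the data depend on the priors, which are never redrawn.

Section II sets up the problem and Section III analyzes the agents' estimates. Sections IV and V bound frequentist and Bayesian regret. Section VI gives examples and the lower bound, and Section VII lists open questions.

## II. Cooperative Multiarmed Bandit Problem with Diverse Priors

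There are $N\ge2$ arms, $M$ agents, and $T\ge2$ time steps. At time $t$, agent $k$ selects arm $i^k(t)$ and receives $r^k(t)=m_{i^k(t)}+\zeta^k(t)$. The noises $\zeta^k(t)$ are independent standard Gaussians. The group regret is
$$R(T)=\sum_{t=1}^T\sum_{k=1}^M\big(\max_i m_i-m_{i^k(t)}\big).$$

The *reference prior* on the mean rewards is $\mathcal N(\nu,\Sigma_0)$, where $\Sigma_0$ has rank $d\ge1$ and diagonal entries at most $1$. Equivalently,
$$m_i=m_i(\theta)=\nu_i+x_i^\top\theta,\qquad |x_i|\le1,\qquad \theta\sim\mathcal N(0,I_d).$$
We write $|y|_V^2=y^\top Vy$ and let $\bar\Phi$ be the standard Gaussian tail function. The letters $c$ and $C$ denote positive absolute constants. We set
$$n=MT,\qquad p=\min\{N,d^2\},\qquad H=21\,p\ln n,\qquad \omega=\min\{d,\ln 2N\},$$
$$\gamma=\max_{i_1,\dots,i_n}\ln\det\Big(I+\sum_{l=1}^n x_{i_l}x_{i_l}^\top\Big)\le d\ln(1+n).$$
Thus $\gamma$ is twice the maximal information gain of [4].

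For $a\in(0,1)$, *stable noise of index $a$* is the random measure $\Xi=\sum_j w_j\delta_{\theta_j}$, where $\{(\theta_j,w_j)\}$ is a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $d\theta\,a w^{-1-a}dw$. For $a=1$, we let $\Xi$ be Lebesgue measure. Stable noise is independent over disjoint regions, and an invertible affine map changes its law only by a constant factor. It therefore favors no location, direction, or scale.

Agent $k$ has a deterministic index $a_k\in[1/M,1]$, a stable noise $\Xi_k$ of that index, and the prior
$$\Pi_k(d\theta)\propto e^{-|\theta|^2/2}\,\Xi_k(d\theta).$$
The $\Xi_k$ are independent of one another, of the true $\theta$, and of the reward noise. An agent with $a_k=1$ holds the reference prior. An agent with small $a_k$ has a ranked list of hypotheses and strongly favors the first few. Expectations below include the draw of the priors. We define
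$$\underline a=\min_k a_k,\qquad A=\omega\sum_{k=1}^M\frac1{a_k}+\frac H{\underline a}.$$

## III. Cooperative Estimation of Mean Rewards

### A. Cooperative Estimation Algorithm

Let $P$ be a symmetric stochastic matrix supported on the edges and self-loops of the communication graph, with
$$\lambda=\|P-\mathbf 1\mathbf 1^\top/M\|<1.$$
Every connected graph admits such a matrix. The complete graph admits $\lambda=0$, which we call *pooled data*.

With $\xi_i^k(t)=\mathbb 1(i^k(t)=i)$, the agents run the consensus updates of [1] from zero:
$$\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad \hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r(t)\circ\boldsymbol\xi_i(t)\big).$$

A *state* is a pair $g=(\mu,V)$ with $V\succeq I$. We write $\sigma_i(g)=|x_i|_{V^{-1}}\le1$. The state $g_t^k$ of agent $k$ before time $t$ is
$$V_t^k=I+M\sum_i\hat n_i^k(t-1)x_ix_i^\top,\qquad V_t^k\mu_t^k=M\sum_i\big(\hat s_i^k(t-1)-\nu_i\hat n_i^k(t-1)\big)x_i .$$
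The *central state* $g_t=(\mu_t,V_t)$ uses the exact group totals in place of $M\hat n_i^k$ and $M\hat s_i^k$.

In state $g$, the *belief* of agent $k$ is the probability measure proportional to
$$e^{-|\theta-\mu|_V^2/2}\,\Xi_k(d\theta),$$
and $\hat\theta_k(g)$ is its mean. With pooled data, the belief in state $g_t^k$ is exactly the posterior from the prior $\Pi_k$. On other graphs it is the consensus approximation used in [1].

### B. Analysis of the Cooperative Estimation Algorithm

We call $(\mu',V')$ *$\delta$-close* to $(\mu,V)$ if $|\mu'-\mu|_V\le\delta$ and $(1-\delta)V\preceq V'\preceq(1+\delta)V$. Let
$$\epsilon=\frac{(\underline a/H)^{3/2}}{384},\qquad L=(1+\gamma)\Big(1+\frac{\lambda M^4(H/\underline a)^3}{(1-\lambda)^2}\Big),\qquad s_t^2=\sum_k\sigma_{i^k(t)}(g_t)^2 .$$
Let $\mathcal D$ be the set of states with $|\mu|\le n^3$ and $V=I+\sum_i v_ix_ix_i^\top$, where $v_i\ge0$ and $\sum_iv_i\le n$.

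Time $t$ is *regular* if $g_t\in\mathcal D$, $s_t\le1$, and every $g_t^k$ is $\epsilon$-close to $g_t$. Let $\mathcal B(b)$ be the event that $|\theta-\mu_t|_{V_t}\le b$ and $|\zeta^k(t)|\le b$ for all $k$ and all $t\le T$.

**Proposition 1 (*Accuracy of running consensus*).** For any sequence of selections,

1. $\sum_t\min\{1,s_t^2\}\le2\gamma$;
2. if $4b^2\le M$, then on $\mathcal B(b)$ at most $CL$ times are irregular.

**Proof:** Let $D_t=\ln\det V_{t+1}-\ln\det V_t$, so that $\sum_tD_t\le\gamma$. Statement 1 follows from $D_t\ge\ln(1+s_t^2)\ge\frac12\min\{1,s_t^2\}$. In particular, $s_t>1$ at most $2\gamma$ times.

On $\mathcal B(b)$, the case $t=1$ gives $|\theta|\le b$. Hence $|\mu_t|\le2b$ and $g_t\in\mathcal D$.

It remains to check closeness. Write $x_{ju}=x_{i^j(u)}$ and $\chi=\lambda/(1-\lambda)$. In $g_t^k$, the sample of agent $j$ at time $u<t$ has weight $w_{ju}=M(P^{t-u})_{kj}$, and $|w_{ju}-1|\le M\lambda^{t-u}$. Define
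$$Q_t=M\sum_{u<t}\sum_j\lambda^{t-u}|x_{ju}|^2_{V_t^{-1}}.$$
Then $(1-Q_t)V_t\preceq V_t^k\preceq(1+Q_t)V_t$, and
$$V_t^k(\mu_t^k-\mu_t)=\sum_{u<t}\sum_j(w_{ju}-1)\,x_{ju}\big(r^j(u)-m_{i^j(u)}(\mu_t)\big).$$
On $\mathcal B(b)$ each residual has magnitude at most $2b\le\sqrt M$. If $Q_t\le1/2$, the Cauchy–Schwarz inequality gives
$$|\mu_t^k-\mu_t|_{V_t}\le2\sqrt{M^3\chi Q_t}.$$
Thus all states are $\epsilon$-close to $g_t$ whenever $Q_t\le\epsilon^2/(4M^3(1+\chi))$.

Since $\sum_j|x_{ju}|^2_{V_{u+1}^{-1}}\le D_u$, we have $\sum_tQ_t\le M\chi\gamma$. The threshold is therefore exceeded at most $4M^4\chi(1+\chi)\gamma/\epsilon^2\le CL$ times. $\square$

We next describe a belief at a fixed state.

**Lemma 1 (*Invariance under Bayes' rule*).** Fix a state $(\mu,V)$ and an agent with index $a$. Let $\beta$ be the law of $z=\sqrt a\,V^{1/2}(\theta-\mu)$ under its belief. Then

1. $\mathbb E\int e^{|z|^2/4}d\beta=2^{d/2}$;
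2. $\int z\,d\beta$ is distributed as $\varsigma Z$, where $Z\sim\mathcal N(0,I)$ and $\varsigma\in[0,1]$ are independent;
3. if $a\le1/3$, then $\mathbb P(\varsigma\ge1/2)\ge1/2$.

**Proof:** For $a=1$, $\beta$ is standard Gaussian and $\varsigma=0$.

For $a<1$, map each atom $(\theta,w)$ to $(z,u)$, where $u=we^{-|\theta-\mu|_V^2/2}$. The image is a Poisson process with intensity proportional to $e^{-|z|^2/2}dz\,u^{-1-a}du$. Hence $\beta=\sum_j\pi_j\delta_{z_j}$, where $\pi_j\propto\Gamma_j^{-1/a}$ for the arrival times $\Gamma_j$ of a unit-rate Poisson process. The $z_j$ are standard Gaussian, independent of each other and of the weights. This gives statements 1 and 2, with $\varsigma^2=\sum_j\pi_j^2$.

Conditioning on $\Gamma_1$ gives
$$\mathbb E\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/a}=\frac a{1-a}.$$
For $a\le1/3$, Markov's inequality shows that $\varsigma\ge\pi_1\ge1/2$ with probability at least $1/2$. $\square$

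The same mapping shows that almost surely $\int e^{-|\theta|^2/l}d\Xi_k<\infty$ for all integers $l\ge1$. So beliefs and their means exist at all states simultaneously.

**Remark 1 (*Persistent disagreement*).** At a fixed state, an agent's estimate is centered at the reference posterior mean. Its spread is a fixed multiple of the reference posterior standard deviation, however much data the state contains. The states that actually occur depend on the $\Xi_k$, so we need a version of this fact that is uniform over states.

**Lemma 2 (*Stability of the posterior mean*).** In Lemma 1, suppose that $\int e^{|z|^2/4}d\beta\le e^H$ at $g=(\mu,V)$. If $g'$ is $\delta$-close to $g$ with $\delta\le(a/H)^{3/2}/128$, then $|\hat\theta(g')-\hat\theta(g)|_V\le1$.

**Proof:** Let $y=\theta-\mu$. The belief at $g'$ is the belief at $g$ reweighted by $e^h$, where
$$h=-\tfrac12y^\top(V'-V)y+y^\top V'(\mu'-\mu).$$
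Set $U=(1+|z|^2)/(8H)$ and $\eta=16H\delta/a\le\frac18\sqrt{a/H}$. Then $|h|\le2\delta(1+|y|_V^2)\le\eta U$.

By Jensen's inequality, $\int e^{2U}d\beta\le e^{5/4}<4$ and $\int|z|^2d\beta\le4H$. Convexity gives $|e^h-1|\le\eta(e^U-1)$. Therefore $\int(e^h-1)^2d\beta\le4\eta^2$ and $\int e^hd\beta\ge1/2$.

With $\bar z=\int z\,d\beta$, the mean of $z$ moves by
$$\frac{\big|\int(e^h-1)(z-\bar z)\,d\beta\big|}{\int e^h\,d\beta}\le8\eta\sqrt H\le\sqrt a .$$
Dividing by $\sqrt a$ proves the claim. $\square$

The next lemma shows that a spread of order $\sqrt{\ln n}$ produces optimists in every dimension.

**Lemma 3 (*Maxima of dilated Gaussian vectors*).** Let $\bar m\in\mathbb R^N$ and $Y_i=c_i^\top Z$, where $Z\sim\mathcal N(0,I)$ and $\sigma_i=|c_i|\le1$. Define
$$q=\mathbb E\max_i(\bar m_i+\sigma_i+\sqrt2\,Y_i)-1/n.$$
If $\kappa\ge4+2\sqrt{\ln n}$, then $\mathbb P\big(\max_i(\bar m_i-\sigma_i+\kappa Y_i)>q\big)\ge\bar\Phi(1)$.

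**Proof:** Let $h_i=q-\bar m_i+\sigma_i$ and $K=\{z:\kappa c_i^\top z\le h_i\text{ for all }i\}$. Suppose that $\mathbb P(Z\in K)>1-\bar\Phi(1)$. Each defining constraint then holds with at least this probability, so $h_i\ge\kappa\sigma_i$.

Let $D$ be the distance from $Z$ to $K$. Then $Y_i\le h_i/\kappa+\sigma_iD$, and for every $i$,
$$\bar m_i+\sigma_i+\sqrt2Y_i-q\le\sigma_i\big(2+\sqrt2-\kappa+\sqrt2D\big)\le\sqrt2\big(D-\sqrt{2\ln n}\big)_+.$$
The Gaussian isoperimetric inequality [23] gives $\mathbb P(D>u)\le\bar\Phi(u)$ for $u\ge0$ whenever $\mathbb P(Z\in K)\ge1/2$. Maximizing over $i$ and taking expectations,
$$\frac1n\le\sqrt2\int_{\sqrt{2\ln n}}^\infty\bar\Phi(u)\,du\le\frac1{n\sqrt\pi},$$
which is a contradiction. $\square$

**Theorem 1 (*Uniform Diversity of Estimates*).** Let $\kappa\ge4\sqrt{\ln n}$ and fix an arm $i^*$. Suppose that $\rho M\ge60H$ of the agents have $a_k\le1/(4\kappa^2)$. There is an event $\mathcal E$, determined by the priors and of probability at least $1-n^{-2}$, on which the following holds.

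For every $g^\circ=(\mu^\circ,V^\circ)\in\mathcal D$ and all states $g^1,\dots,g^M$ that are $\epsilon$-close to $g^\circ$, the estimates $\hat m_i^k=m_i(\hat\theta_k(g^k))$ satisfy:

1. $|\hat m_i^k-m_i(\mu^\circ)|\le W_k\,\sigma_i(g^\circ)$ for all $i$ and $k$, for some $W_k\ge0$ with $\sum_kW_k^2\le32A$;
2. at least $\rho M/40$ agents have $\hat m_{i^*}^k\ge m_{i^*}(\mu^\circ)+\frac\kappa2\sigma_{i^*}(g^\circ)$;
3. at least $\rho M/40$ agents have $\max_i\hat m_i^k\ge\mathbb E\max_im_i(\theta')-1/n$, where $\theta'\sim\mathcal N(\mu^\circ,(V^\circ)^{-1})$.

**Proof:** The hypotheses give $n\ge M\ge60H>800$. Hence $\kappa\ge4+2\sqrt{\ln n}$ and $\epsilon\ge n^{-4}$.

*Step 1: a finite net.* For states in $\mathcal D$, the matrix $V-I$ has Frobenius norm at most $n$ and lies in a fixed linear space of dimension at most $p$. Take Euclidean nets of mesh $n^{-5}$ for $\mu$ and for $V$. Their product is a set $\mathcal D_0\subset\mathcal D$ with
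$$|\mathcal D_0|\le(3n^8)^d(3n^6)^p\le n^{16p}.$$
Since $I\preceq V\preceq(1+n)I$, every state in $\mathcal D$ is $\epsilon$-close to a state in $\mathcal D_0$.

*Step 2: one net point.* Fix $g=(\mu,V)\in\mathcal D_0$. Write $\bar m_i=m_i(\mu)$, $\sigma_i=\sigma_i(g)$, and $\tilde m_i^k=m_i(\hat\theta_k(g))$. The vectors $\tilde m^k$ are independent. By Lemma 1, $\tilde m^k$ is distributed as
$$\bar m+\varsigma a_k^{-1/2}Y,\qquad Y_i=x_i^\top V^{-1/2}Z.$$
Let $\tilde W_k=\max_{i:\sigma_i>0}|\tilde m_i^k-\bar m_i|/\sigma_i$, and let $q$ be as in Lemma 3. Consider four requirements:

- (a) every agent satisfies the moment hypothesis of Lemma 2 at $g$;
- (b) $\sum_k\tilde W_k^2\le4A$;
- (c) at least $\rho M/40$ agents have $\tilde m_{i^*}^k\ge\bar m_{i^*}+\kappa\sigma_{i^*}$;
- (d) at least $\rho M/40$ agents have $\max_i(\tilde m_i^k-\sigma_i)>q$.

By Lemma 1 and Markov's inequality, (a) fails with probability at most $M2^{d/2}e^{-H}$.

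For (b), we have $\mathbb Ee^{a_k\tilde W_k^2/4}\le\min\{\sqrt2N,2^{d/2}\}\le e^\omega$. Jensen's inequality gives $\mathbb Ee^{\underline a\tilde W_k^2/4}\le e^{\omega\underline a/a_k}$. By independence and Markov's inequality, (b) fails with probability at most $e^{-H}$.

Each of the $\rho M$ designated agents has $\varsigma a_k^{-1/2}\ge\kappa$ with probability at least $1/2$. It therefore meets the condition in (c) with probability at least $\bar\Phi(1)/2>0.079$. Lemma 3, applied conditionally on $\varsigma$, gives the same bound for (d). By Chernoff's bound, each of (c) and (d) fails with probability at most
$$\exp\Big(-\frac{0.054^2}{2\cdot0.079}\,\rho M\Big)\le e^{-H}.$$

Let $\mathcal E$ be the event that (a)–(d) hold at every net point. Then $\mathbb P(\mathcal E^c)\le n^{16p}\cdot4M2^{d/2}e^{-H}\le n^{-2}$.

*Step 3: arbitrary states.* Let $g^\circ$ be $\epsilon$-close to $g\in\mathcal D_0$. Each $g^k$ is then $3\epsilon$-close to $g$, so Lemma 2 gives $|\hat m_i^k-\tilde m_i^k|\le\sigma_i$. Moreover,
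$$|m_i(\mu^\circ)-\bar m_i|\le\sigma_i,\qquad(1-\epsilon)\sigma_i(g^\circ)^2\le\sigma_i^2\le(1+\epsilon)\sigma_i(g^\circ)^2.$$
Statement 1 follows from (b) with $W_k=\sqrt2(\tilde W_k+2)$, since $A\ge M$. Statement 2 follows from (c), since $(\kappa-2)\sqrt{1-\epsilon}\ge\kappa/2$.

Finally, $(V^\circ)^{-1}\preceq2V^{-1}$, and adding independent centered noise cannot decrease an expected maximum. Hence $\mathbb E\max_im_i(\theta')\le q+1/n$, and statement 3 follows from (d). $\square$

## IV. Frequentist Cooperative Decision-Making

### A. The coop-PM Algorithm

In the *cooperative posterior mean* (coop-PM) algorithm, agent $k$ selects
$$i^k(t)\in\arg\max_i\hat m_i^k(t),\qquad\hat m_i^k(t)=m_i\big(\hat\theta_k(g_t^k)\big),$$
with ties broken by arm number. The algorithm has no initial sampling phase, no bonus, and no randomization after the priors are drawn.

### B. Regret of the coop-PM Algorithm

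We first show that a fraction of optimists controls the choices of the whole group.

**Lemma 4 (*One-step bound*).** In the setting of Theorem 1, suppose that $\mathcal E$ holds and $t$ is regular. If at least $\rho M/40$ agents have $\max_i\hat m_i^j(t)\ge J$, then
$$\sum_k\big(J-m_{i^k(t)}(\mu_t)\big)\le C\sqrt A\,s_t/\rho .$$

**Proof:** We omit the time argument and write $\sigma^k=\sigma_{i^k}(g_t)$. Take the $W_k$ from Theorem 1 with $g^\circ=g_t$, and let $W^2=\sum_kW_k^2$. Let $O$ be the given set of agents. By Markov's inequality, some $j\in O$ satisfies both
$$W_j\le W\sqrt{3/|O|}\qquad\text{and}\qquad\sigma^j\le s_t\sqrt{3/|O|}.$$
Agents $j$ and $k$ each select the arm they rank highest, so
$$J\le\hat m^j_{i^j}\le\hat m^k_{i^j}+(W_j+W_k)\sigma^j\le m_{i^k}(\mu_t)+W_k\sigma^k+(W_j+W_k)\sigma^j .$$
Summing over $k$ and using the Cauchy–Schwarz inequality bounds the sum in the lemma by $6MWs_t/|O|$. $\square$

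Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps $\max_jm_j-m_i$.

**Theorem 2 (*Frequentist Regret of coop-PM*).** Fix $\theta\in\mathbb R^d$ and let $b=|\theta|+\sqrt{\gamma+6\ln n}$. If $\rho M\ge60H$ of the agents have $a_k\le1/(16b^2)$, then
$$\mathbb E[R(T)\mid\theta]\le C\min\Big\{\frac{\sqrt{A\gamma T}}{\rho},\ \frac{A\gamma}{\rho^2\Delta_{\min}}\Big\}+C\Delta_{\max}ML .$$

**Proof:** By [24, Theorem 2], for any adaptive selections, with probability at least $1-\delta$,
$$|\theta-\mu_t|_{V_t}\le|\theta|+\sqrt{\ln\det V_t+2\ln(1/\delta)}\qquad\text{for all }t.$$
Taking $\delta=n^{-2}$ and a union bound over the $n$ reward noises gives $\mathbb P(\mathcal B(b)^c)\le2n^{-2}$. Also $4b^2\le M$, because $a_k\ge1/M$.

Apply Theorem 1 with $\kappa=2b$ and with $i^*$ a best arm. The complement of $\mathcal E\cap\mathcal B(b)$ contributes at most $3\Delta_{\max}/n$. On this event, Proposition 1 shows that irregular times contribute at most $C\Delta_{\max}ML$.

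At a regular time, statement 2 of Theorem 1 lets us take $J=m_{i^*}$ in Lemma 4. The group regret $R_t$ at that time therefore satisfies
$$R_t\le C\sqrt A\,s_t/\rho+b\sqrt M\,s_t\le C\sqrt A\,s_t/\rho,$$
where we used $A\ge16b^2\rho M$.

Over regular times, $\sum_ts_t^2\le2\gamma$. The first bound follows from the Cauchy–Schwarz inequality. The second follows from $R_t\le R_t^2/\Delta_{\min}$. $\square$

**Remark 2 (*Polylogarithmic regret*).** Fix the arms and $\theta$. Take every $a_k=1/(16b^2)$ and let $M$ be a sufficiently large multiple of $\ln T$. If $1/(1-\lambda)$ is polynomial in $M$, then the group regret is polylogarithmic in $T$.

## V. Bayesian Cooperative Decision-Making

When $\theta$ is drawn from the reference prior, the required index no longer depends on the dimension. Let
$$\Omega=1+\big(\mathbb E(\max_im_i-\min_im_i)^2\big)^{1/2}.$$

**Theorem 3 (*Bayesian Regret of coop-PM*).** Let $\theta\sim\mathcal N(0,I_d)$. If $\rho M\ge60H$ of the agents have $a_k\le1/(64\ln n)$, then
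$$\mathbb E[R(T)]\le C\,\frac{\sqrt{A\gamma T}}{\rho}+C\,\Omega ML .$$

**Proof:** Apply Theorem 1 with $\kappa=4\sqrt{\ln n}$ and any $i^*$. Let $\mathcal F_t$ be generated by the priors and by all rewards before time $t$. The priors are independent of $\theta$, and the selections are functions of the priors and earlier rewards. Given $\mathcal F_t$, the law of $\theta$ is therefore $\mathcal N(\mu_t,V_t^{-1})$.

The event $\mathcal E$, the selections at time $t$, and the regularity of $t$ are all $\mathcal F_t$-measurable. On $\mathcal E$ and at a regular time, statement 3 of Theorem 1 lets us take $J=\mathbb E[\max_im_i\mid\mathcal F_t]-1/n$ in Lemma 4. This gives
$$\mathbb E[R_t\mid\mathcal F_t]\le C\sqrt A\,s_t/\rho+M/n .$$
By Proposition 1, these times contribute at most $C\sqrt{A\gamma T}/\rho+1$.

Now let $b=2\sqrt H$, so that $4b^2\le M$. Since $|\theta-\mu_t|_{V_t}^2$ is chi-squared with $d$ degrees of freedom,
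$$\mathbb P(\mathcal B(b)^c)\le T2^{d/2}e^{-H}+ne^{-2H}\le n^{-2}.$$
On $\mathcal B(b)$ there are at most $CL$ irregular times, which contribute at most $C\Omega ML$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E\cap\mathcal B(b)$ contributes at most $\sqrt2\,\Omega$. $\square$

**Corollary 1 (*Centralized Rate Without Exploration*).** Let $\theta\sim\mathcal N(0,I_d)$.

1. If $M\ge60H$ and every $a_k=1/(64\ln n)$, then
$$\mathbb E[R(T)]\le C\sqrt{\omega\gamma\,n\ln n}+C\Omega ML .$$
2. If $M\ge400H^2$ and $a_k=\max\{k/M,\,M^{-1/2}\}$, then
$$\mathbb E[R(T)]\le C\sqrt{\omega\gamma\,n\ln^3n}+C\Omega ML .$$

**Proof:** In the first case, $\rho=1$ and $A\le128\,\omega M\ln n$.

In the second case, $M^{-1/2}\le1/(64\ln n)$, so every agent with $k\le M/(64\ln n)$ qualifies. There are at least $M/(128\ln n)\ge60H$ such agents. Moreover, $A\le\omega M(1+\ln M)+H\sqrt M\le2\omega M\ln n$. $\square$

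**Remark 3 (*Comparison with a fusion center*).** The standard Bayesian regret bound for one agent making all $n$ selections by Thompson sampling is $O(\sqrt{\gamma n\ln(Nn)})$ [5]. The leading term in statement 1 is within a factor $O(\sqrt{\ln n})$ of this bound, and it is always $O(d\sqrt n\ln n)$.

For unit-sphere arms, a $\mathcal N(0,I/d)$ parameter, $d\ge2$, and $n\ge d^2$, every policy has Bayesian regret at least $cd\sqrt n$ [25]. The same holds on a sufficiently fine finite set of arms. Our leading term is thus optimal over rank-$d$ priors up to a logarithm.

The graph enters only through $L$, which is at most $CM^{11}/(1-\lambda)^2$ under the hypotheses of Theorem 3. With pooled data, $L=1+\gamma$.

**Remark 4 (*No tuning and no incentives*).** The indices in statement 2 depend only on $M$. The same group therefore satisfies the bound for every set of arms and every horizon with $400H^2\le M$. With pooled data, each agent sees every reward and makes the selection that maximizes its own expected immediate reward.

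## VI. Illustrations and a Lower Bound

Throughout this section, $d=1$, $\theta\sim\mathcal N(0,1)$, and data are pooled.

**Example 1 (*A common correct prior*).** Let $m_1=0$, $m_2=\theta-1$, and every $a_k=1$. All agents select arm 1, which reveals nothing about $\theta$. The expected regret is $n\,\mathbb E(\theta-1)_+$, whatever the group size.

**Example 2 (*A small group*).** Let $m_1=0$, $m_2=\theta$, and every $a_k<1$. By Lemma 1, all prior means are negative with probability $2^{-M}$, and arm 2 is then never selected. The expected regret is at least $2^{-M}n/\sqrt{2\pi}$. So the group size in Corollary 1 must grow at least logarithmically in $T$.

One might hope to replace stable noise with Gaussian priors of different means and variances, as in [1]. This fails if the priors respect the correlation structure.

**Theorem 4 (*Log-Concave Diversity Is Insufficient*).** Let $T\ge C$, $M\le T^{1/5}/25$, and $\varepsilon=T^{-2/5}$. Consider the arms
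$$m_1=0,\qquad m_2=\varepsilon(\theta+1),\qquad m_3=\theta+\varepsilon .$$
Suppose that agent $k$ has a prior density $e^{-\psi_k}$ for $\theta$, with $\psi_k$ convex and differentiable on $\mathbb R$, and always selects the arm of highest posterior mean. Then, for any choice of the $\psi_k$,
$$\mathbb E[R(T)]\ge c\,T^{3/5}.$$

**Proof:** Let $G$ and $S$ be the sums of $x_i^2$ and $x_i(r-\nu_i)$ over all selections so far. The next selections are functions of $(G,S)$. We may therefore realize the process as $S=\theta G+Y(G)$, where $Y$ is a standard Brownian motion independent of $\theta$. In one time step, $G$ grows by at most $M$.

Let $u_k$ be the posterior mean of agent $k$. The agent avoids arm 3 if $u_k<0$, and it avoids arm 1 if $u_k>-1$. Let $B=\max_k(-\psi_k'(-1/2))$, attained by agent $k^*$. We need two facts.

*(a) If $G>4$ and $S<-B-\sqrt G$, then no agent selects arm 3.* The negative log posterior $U$ of agent $k$ is $G$-strongly convex. Let $v_k$ be its minimizer. Integration by parts shows that $(\theta-v_k)U'(\theta)$ has posterior mean $1$, so $|u_k-v_k|\le G^{-1/2}$. If $v_k\le-1/2$, then $u_k<0$. Otherwise
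$$Gv_k=S-\psi_k'(v_k)\le S+B<-\sqrt G,$$
and again $u_k<0$.

*(b) If $S+3G/4>4-B$, then agent $k^*$ avoids arm 1.* Its log posterior has slope greater than $4$ to the left of $-3/4$. Its posterior mean conditional on $\theta<-3/4$ therefore exceeds $-1$, and so does $u_{k^*}$.

Set $\tau=T^{1/5}=T\varepsilon^2$.

*Case 1: $B\ge\tau$.* With probability at least $c$, we have $\theta\in[-3,-2]$ and $|Y|\le B/100$ on $[0,B]$. On this event, let
$$G_1=\frac{1.02B}{|\theta|},\qquad G_2=\frac{0.98B}{|\theta|-3/4}.$$
Then $G_1+0.09B\le G_2\le B$. For large $T$, fact (a) applies while $G\in[G_1,G_2]$, and fact (b) applies while $G\le G_2$.

If $G$ never exceeds $G_2$, agent $k^*$ avoids the best arm at all $T$ times. Otherwise $G$ crosses $[G_1,G_2]$, which takes at least $(0.09B-M)/\varepsilon^2\ge T/20$ selections of arm 2. Each suboptimal selection costs at least $\varepsilon$. Hence $R(T)\ge T^{3/5}/20$ on this event.

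*Case 2: $B<\tau$.* By Brownian scaling, with probability at least $c/\tau$ we have $\theta\in[1/\tau,2/\tau]$ and $Y\le-7\tau$ on $[\tau^2,2\tau^2]$. While $G$ lies in that interval,
$$S\le-3\tau<-B-\sqrt G,$$
so by (a) no agent selects arm 3.

If $G$ enters the interval, it does so at a value at most $\tau^2+M$. Arm 2 adds at most $MT\varepsilon^2=M\tau$ in total, so $G$ never leaves the interval. The best arm, which is arm 3, is thus selected at most $2\tau^2\le T/2$ times. Every other selection costs at least $1/(2\tau)$. Hence $\mathbb E[R(T)]\ge cT/\tau^2=cT^{3/5}$. $\square$

**Remark 5 (*A polynomial separation*).** On the same problem, Corollary 1 gives regret $O(\sqrt T\ln^{3/2}T)$ for $M=\lceil C\ln T\rceil$ agents with stable noise. Theorem 4 concerns priors on $\theta$. It does not cover priors that discard the rank-one structure and treat the three arms as unrelated.

## VII. Final Remarks

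In correlated Gaussian bandits, a sufficiently large myopic group can reach the centralized Bayesian regret rate, up to logarithmic factors and an additive term, through disagreement that comes from its priors alone. The proof relies on the fact that Bayes' rule preserves stable noise, so the disagreement always has the scale of the remaining uncertainty.

Three questions remain open. Example 2 shows that the factor $\ln T$ in the group size is needed, but we do not know whether the factor $\min\{N,d^2\}$ is. The additive network term is probably far from sharp. We also treat posterior means as exact and do not address the cost of computing them.
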